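# The Best Dimension-Free H^∞ Bound for Weighted Recursive-Least-Squares Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassibi and Kailath showed that the H^∞ norm of the RLS (Recursive-Least-Squares) algorithm, from the disturbances to the prediction errors, is at most $1+\sqrt{1+\mu\bar h^2}$ for inputs of magnitude at most $\bar h$. We determine how far this guarantee can be improved by reweighting the data. We allow any initial covariance, and we let each observation receive, on arrival, a nonnegative weight chosen by any deterministic causal rule. This includes variable forgetting factors and weights that depend on the current residual. The best bound that such algorithms can achieve in every dimension is exactly $\sqrt{4+\mu\bar h^2}$, and ordinary RLS achieves it when its initial covariance is halved. With $n\ge2$ parameters no such algorithm has worst-case norm below 2, and 2 is the exact optimum when $n\mu\bar h^2\le3$. With one parameter, by contrast, reweighting can reproduce the LMS (Least-Mean-Squares) algorithm.

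## 1 Introduction

Least-squares identification is often run with modifications meant to make it more reliable, such as normalization, dead zones and forgetting factors. Many of these amount to giving different weights to different observations. In this note we ask how much worst-case robustness can be gained in this way.

Consider the model

$$d_i=h_iw+v_i,\qquad i\ge0, \tag{1.1}$$

in which the $1\times n$ input vectors $h_i$ are observed, while the $n\times1$ parameter vector $w$ and the disturbance $\{v_i\}$ are unknown. All quantities are real, and $*$ denotes transposition. No statistical assumptions are made.

An estimator $\mathcal F$ forms $w_i$ from the pairs $(h_j,d_j)$, $j\le i$, and incurs the prediction errors $e_i=h_i(w-w_{i-1})$. For a given $\mu>0$ and a given input sequence, its H^∞ norm is defined by

$$\|T(\mathcal F)\|_\infty^2=\sup_{(w,v)\ne0}\frac{\|e\|_2^2}{\mu^{-1}|w|^2+\|v\|_2^2}, \tag{1.2}$$

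where $v$ ranges over square-summable sequences. We use the same definition when $\mathcal F$ is nonlinear. Throughout, the inputs satisfy $|h_i|\le\bar h$, and we write

$$\rho=\mu\bar h^2>0.$$

The following two results serve as benchmarks.

**Theorem 1.1 (LMS Algorithm [2])** *If $0<\alpha<1/\bar h^2$, the recursion $w_i=w_{i-1}+\alpha h_i^*(d_i-h_iw_{i-1})$, $w_{-1}=0$, satisfies $\|e\|_2^2\le\alpha^{-1}|w|^2+\|v\|_2^2$.*

**Theorem 1.2 (RLS Algorithm [1,3])** *RLS with $w_{-1}=0$ and initial covariance $P_0=\mu I$ has H^∞ norm at most $\sqrt{1+\rho}+1$. If $|h_i|=\bar h$ for all $i$, its norm is at least $\sqrt{1+\rho}-1$.*

By a *weighted RLS algorithm* we mean a recursion

$$w_i=w_{i-1}+\frac{\lambda_iP_ih_i^*}{1+\lambda_ih_iP_ih_i^*}(d_i-h_iw_{i-1}),\qquad w_{-1}=0, \tag{1.3}$$

$$P_{i+1}^{-1}=P_i^{-1}+\lambda_ih_i^*h_i, \tag{1.4}$$

where $P_0$ is any positive definite matrix and each weight $\lambda_i\in[0,\infty)$ is any function of $h_0,d_0,\dots,h_i,d_i$. The estimate $w_i$ then minimizes $w^*P_0^{-1}w+\sum_{j\le i}\lambda_j(d_j-h_jw)^2$. Ordinary RLS is the case $\lambda_i\equiv1$.

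Forgetting factors $\beta_i>0$ are included, because the update $P_{i+1}^{-1}=\beta_iP_i^{-1}+\lambda_ih_i^*h_i$ gives the same least-squares estimates as (1.4) with weights $\lambda_i/(\beta_0\cdots\beta_i)$. The class therefore contains residual-driven forgetting [9], bounding-ellipsoid recursions [10], and the weighted algorithms of [7,11].

We shall study the best guarantee available in this class,

$$\Gamma_n(\rho)=\inf_{\mathcal F\ \text{weighted RLS}}\ \ \sup_{|h_i|\le\bar h}\ \|T(\mathcal F)\|_\infty. \tag{1.5}$$

The algorithm may be designed with knowledge of $n$, $\mu$ and $\bar h$. Rescaling $h_i$ and $w$ shows that $\mu$ and $\bar h$ enter only through $\rho$.

The closest earlier work is [1,3], which treats unweighted least squares, and that of Rupp and Sayed [4], who obtain energy bounds for Gauss–Newton recursions with suitably chosen free parameters. Further worst-case guarantees for RLS, weighted RLS and Kalman predictors appear in [5,6,7,8]. Our main contribution is a pair of lower bounds that hold for every weighting rule at once. We know of no earlier bound of this kind, apart from those valid for all estimators. The matching upper bounds are short consequences of the classical Lyapunov identity for least squares (see [12], and [13] for a cumulative form).

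## 2 H^∞ Bounds

The first result identifies the best bound that does not depend on the dimension. Proofs of the theorems are given in Section 3.

**Theorem 2.1 (Upper and Lower Bounds)** *For each $\rho>0$ there is a constant $C(\rho)$ such that, for all $n\ge2$,*

$$4+\rho-\frac{C(\rho)}{\log n}\le\Gamma_n(\rho)^2\le4+\rho.$$

*Ordinary RLS with $P_0=\frac\mu2I$ meets the upper bound in every dimension. The lower bound remains true if the inputs are required to have constant magnitude $|h_i|=\bar h$.*

Since $(1+\sqrt{1+\rho})^2=2+\rho+2\sqrt{1+\rho}$, halving $P_0$ improves on the guarantee of Theorem 1.2 for every $\rho>0$. No weighting rule gives a further improvement uniformly in $n$.

As $\mu$ is arbitrary, we also obtain the exact trade-off between the two sources of disturbance.

**Corollary 2.1 (Achievable Guarantees)** *Let $a,b,\bar h>0$. There is, in every dimension, a weighted RLS algorithm satisfying*

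$$\|e\|_2^2\le a|w|^2+b\|v\|_2^2$$

*for all disturbances and all inputs with $|h_i|\le\bar h$, if and only if*

$$\frac{\bar h^2}{a}+\frac4b\le1.$$

*When this condition holds, ordinary RLS with $P_0=\frac b{2a}I$ is such an algorithm.*

To see this, take $\mu=b/a$. The guarantee then reads $\|T(\mathcal F)\|_\infty^2\le b$, and the condition reads $b\ge4+\rho$. For comparison, LMS needs only $a>\bar h^2$ and $b\ge1$.

The term 4 in Theorem 2.1 is already unavoidable with two parameters.

**Theorem 2.2 (Fixed Dimension)** *If $n\ge2$, then $\Gamma_n(\rho)\ge2$ for every $\rho>0$, even for inputs of constant magnitude. If also $n\rho\le3$, then $\Gamma_n(\rho)=2$, and an optimal algorithm is*

$$w_i=w_{i-1}+\frac{\Pi_ih_i^*}{2+q_i}(d_i-h_iw_{i-1}),\qquad
\Pi_{i+1}=\frac1{\beta_i}\left(\Pi_i-\frac{\Pi_ih_i^*h_i\Pi_i}{2+q_i}\right), \tag{2.1}$$

*where $w_{-1}=0$, $\Pi_0=\mu I$, $q_i=h_i\Pi_ih_i^*$ and $\beta_i=1-q_i^2/16$.*

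**Theorem 2.3 (Scalar Inputs)** *For every $\rho>0$, $\Gamma_1(\rho)=\max(1,\sqrt\rho)$.*

Suppose $\rho<1$, so that LMS with learning rate $\mu$ has norm at most one. Reweighting then matches LMS when there is one parameter, whereas with two parameters its worst-case energy gain is at least four. The reason is that $\lambda_i$ sets both the size of the present correction and the direction of later ones. Weights that respond quickly enough along one direction make $P_i$ ill-conditioned. A suitable input then turns a small error in that direction into a large error in another.

We should also state the limits of these results.

- The worst-case inputs are constructed for the given algorithm, and need not come from a tapped delay line.
- The class (1.3)–(1.4) does not cover sliding windows, covariance resetting, directional forgetting [14], or recursions that tune the gain and the covariance update separately, as is allowed in [4].
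- We do not determine $\Gamma_n(\rho)$ exactly when $n\ge2$ and $n\rho>3$, and we do not claim that the rate $1/\log n$ is sharp.

## 3 Proofs

Replacing $h_i$, $w$ and $P_0$ by $\sqrt\mu\,h_i$, $w/\sqrt\mu$ and $P_0/\mu$, we may assume that $\mu=1$ and $|h_i|^2\le\rho$. Put

$$S_i=P_i^{-1},\qquad p_i=h_iP_ih_i^*,\qquad x_i=w-w_{i-1},\qquad V_i=x_i^*S_ix_i.$$

From (1.4),

$$P_{i+1}h_i^*=\frac{P_ih_i^*}{1+\lambda_ip_i}. \tag{3.1}$$

The next lemma is the classical identity mentioned above. It uses the model (1.1) at time $i$ only.

**Lemma 3.1 (Energy Identity)** *For any $\lambda_i\ge0$,*

$$S_{i+1}x_{i+1}=S_ix_i-\lambda_ih_i^*v_i, \tag{3.2}$$

$$V_{i+1}=V_i+\lambda_iv_i^2-\frac{\lambda_i(e_i+v_i)^2}{1+\lambda_ip_i}. \tag{3.3}$$

*Proof.* By (1.3) and (3.1), $x_{i+1}=x_i-\lambda_iP_{i+1}h_i^*(e_i+v_i)$. Multiplying by $S_{i+1}$ gives (3.2).

Let $k=\lambda_i/(1+\lambda_ip_i)$. The inner product of (3.2) with $x_{i+1}=x_i-kP_ih_i^*(e_i+v_i)$ is

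$$V_{i+1}=V_i-\lambda_ie_iv_i-k(e_i+v_i)e_i+k\lambda_ip_i(e_i+v_i)v_i.$$

Substituting $k\lambda_ip_i=\lambda_i-k$ gives (3.3). ∎

### 3.1 The Upper Bounds and the Scalar Case

*Upper bound in Theorem 2.1.* Ordinary RLS with $P_0=\frac12I$ has the same estimates as the algorithm with $P_0=I$ and $\lambda_i\equiv\frac12$. For the latter, (3.3) and the Cauchy–Schwarz inequality give

$$V_i+v_i^2-V_{i+1}=\frac{v_i^2}{2}+\frac{(e_i+v_i)^2}{2+p_i}\ge\frac{e_i^2}{4+p_i}. \tag{3.4}$$

Here $V_0=|w|^2$, and $p_i\le\rho$ because $P_i\le I$. Summing over $i$ yields $\|e\|_2^2\le(4+\rho)(|w|^2+\|v\|_2^2)$. ∎

*Upper bound in Theorem 2.2.* We first show by induction that $\Pi_i>0$ and $\tau_i=\operatorname{tr}\Pi_i\le n$. If this holds at time $i$, then $q_i\le\rho\tau_i\le3$, so $\beta_i\in(0,1]$ and $\Pi_{i+1}>0$. Since $h_i\Pi_i^2h_i^*\ge q_i^2/\rho$ and $\rho\tau_i(2+q_i)\le15$,

$$\beta_i\tau_{i+1}\le\tau_i-\frac{q_i^2}{\rho(2+q_i)}\le\tau_i-\frac{\tau_iq_i^2}{16}=\beta_i\tau_i.$$

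This completes the induction. As $\Pi_{i+1}^{-1}=\beta_i(\Pi_i^{-1}+\frac12h_i^*h_i)$, the recursion (2.1) is the weighted RLS algorithm with $P_0=I$ and $\lambda_i=1/(2\beta_0\cdots\beta_{i-1})$.

Let $W_i=x_i^*\Pi_i^{-1}x_i$, so that $e_i^2\le q_iW_i$. Applying (3.4) with $\Pi_i$ in place of $P_i$, and noting that $\beta_i/(4+q_i)=(4-q_i)/16$, we obtain

$$W_{i+1}\le\beta_i\left(W_i+v_i^2-\frac{e_i^2}{4+q_i}\right)
\le W_i+v_i^2-\frac{q_i^2W_i}{16}-\frac{(4-q_i)e_i^2}{16}
\le W_i+v_i^2-\frac{e_i^2}{4}.$$

Summing gives $\|e\|_2^2\le4(|w|^2+\|v\|_2^2)$. ∎

*Proof of Theorem 2.3.* For $0<\alpha<1/\rho$, take $\lambda_i=\alpha S_i/(1-\alpha h_i^2)$. The gain in (1.3) is then $\alpha h_i$, so the algorithm is LMS. Theorem 1.1 gives $\Gamma_1^2\le\max(1,1/\alpha)$, and we let $\alpha\uparrow1/\rho$.

Conversely, take $h_i\equiv\sqrt\rho$ and $w=1$. If $v=0$, then $e_0^2=\rho$, so $\Gamma_1^2\ge\rho$. If $v_i=-\sqrt\rho$ for $i<N$ and $v_i=0$ afterwards, then the first $N$ outputs and estimates vanish. The ratio in (1.2) is at least $N\rho/(1+N\rho)$, which tends to 1. ∎

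### 3.2 The Effect of an Unexcited Direction

From now on $n\ge2$. We say that an algorithm has *level* $g>0$ if

$$\sum_{i<N}e_i^2\le g\Big(|w|^2+\sum_{i<N}v_i^2\Big)$$

for all $N$, all disturbances and all inputs with $|h_i|^2=\rho$. If the H^∞ norm is at most $\sqrt g$ for all such inputs, then the algorithm has level $g$, since any finite record can be continued with $v_i=0$.

Multiplying $S_0$ and all the weights by one positive constant does not change the estimates. We may therefore assume that the smallest eigenvalue of $S_0$ is 1. Choose an orthonormal basis $f_0,\dots,f_{n-1}$ with

$$S_0f_j=s_jf_j,\qquad s_j\ge s_{n-1}=1.$$

We shall repeatedly use the following fact. Suppose $h_0^*,\dots,h_{i-1}^*$ lie in the span $E$ of some of the $f_j$. Then $S_i$ leaves $E$ invariant and agrees with $S_0$ on $E^\perp$, and $w_{i-1}\in E$.

**Lemma 3.2 (Unexcited Direction)** *Suppose the algorithm has level $g$, and that $w$ and $h_0^*,\dots,h_{N-1}^*$ are orthogonal to $f_{n-1}$, where $N\ge0$ and $|h_i|^2=\rho$. Then*

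$$\sum_{i<N}e_i^2+\frac\rho4V_N\le g\Big(|w|^2+\sum_{i<N}v_i^2\Big). \tag{3.5}$$

*Proof.* Write $f=f_{n-1}$, $x=x_N$ and $V=V_N$. We may assume $V>0$. We have $f^*x=0$ and $S_Nf=f$. Define

$$u=x+\sqrt V f,\qquad h=\kappa\,u^*S_N,$$

with $\kappa>0$ chosen so that $|h|^2=\rho$. Continue the record with $h_i=h$ and $v_i=0$ for $i\ge N$.

Since $P_Nh^*=\kappa u$, equation (3.1) shows that $P_ih^*$ is a multiple of $u$ for every $i\ge N$, whatever the weights. Hence $x_i=x-\theta_iu$ for some scalars $\theta_i$. As $u^*S_Nx=V$ and $u^*S_Nu=2V$,

$$e_i=\kappa V(1-2\theta_i).$$

These errors are square-summable because the algorithm has level $g$. Therefore $\theta_i\to\frac12$.

Now follow this continuation up to time $M-1$, and at time $M$ use the input $\sqrt\rho f^*$ instead. The resulting error is $e_M=-\theta_M\sqrt{\rho V}$, so

$$\sum_{i<N}e_i^2+\theta_M^2\rho V\le g\Big(|w|^2+\sum_{i<N}v_i^2\Big).$$

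Letting $M\to\infty$ proves (3.5). ∎

### 3.3 The Lower Bound in Theorem 2.2

Suppose an algorithm has level $g<4$, and choose $c$ with $\frac12<c<1/\sqrt g$. (The threshold $\frac12$ is the one familiar from positive-real convergence conditions for least squares [15].) Take

$$w=f_0,\qquad h_i=\sqrt\rho f_0^*,\qquad v_i=-ce_i.$$

This is well defined, because $e_i$ does not depend on $v_i$. By (3.3), for any weight,

$$V_{i+1}-V_i\ge\lambda_i\big(c^2-(1-c)^2\big)e_i^2=(2c-1)\lambda_ie_i^2. \tag{3.6}$$

In particular $V_i\ge V_0\ge1$. Lemma 3.2 gives, for every $N$,

$$(1-gc^2)\sum_{i<N}e_i^2+\frac\rho4V_N\le g.$$

Thus $\sum e_i^2<\infty$ and the $V_N$ are bounded. By (3.6), $\sum\lambda_ie_i^2<\infty$ as well.

Let $a_i=f_0^*S_if_0$. Since $x_i$ is a multiple of $f_0$, we have $e_i^2=\rho V_i/a_i$. Consequently

$$\frac{a_{i+1}}{a_i}=1+\frac{\lambda_i\rho}{a_i}=1+\frac{\lambda_ie_i^2}{V_i}\le1+\lambda_ie_i^2,$$

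so the $a_i$ are bounded. But then $e_i^2\ge\rho/\sup_ja_j>0$ for all $i$, contradicting $\sum e_i^2<\infty$. Hence $\Gamma_n(\rho)\ge2$. ∎

### 3.4 The Lower Bound in Theorem 2.1

Let $n\ge3$ and $0<\eta\le\min(1,\rho/2)$. Suppose an algorithm has level

$$g=4+\rho-2\eta.$$

We shall bound $n$ in terms of $\eta$ and $\rho$. Set

$$\rho_0=\rho-\eta,\qquad G=4+\rho_0=g+\eta,\qquad \sigma=\frac{4(4+\rho)}\rho,\qquad N=n-2.$$

Lemma 3.2, applied at time zero with $w=f_j$ for $j<n-1$, shows that all the eigenvalues satisfy $1\le s_j\le\sigma$.

The construction uses one new coordinate at each step. Every step will have energy gain exactly $G$, and no weight will be able to decrease the quantity that appears as $V_N$ in (3.5).

**Step 1: the record.** Let $E_i=\operatorname{span}(f_0,\dots,f_i)$. We build $w$ one coordinate at a time, starting from $w^{(0)}=f_0$. At the start of step $i$, the vectors $w^{(i)}$, $w_{i-1}$ and $h_0^*,\dots,h_{i-1}^*$ all lie in $E_i$. Put

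$$z_i=w^{(i)}-w_{i-1},\qquad y_i=S_iz_i\in E_i,\qquad U_i=z_i^*y_i.$$

We have $U_0=s_0\ge1$, and Step 2 shows inductively that $U_i\ge1$, so $y_i\ne0$. For $0\le i<N$ define

$$t_i=\frac{\sqrt\eta\,U_i}{4|y_i|},\qquad
h_i=\sqrt{\rho_0}\,f_{i+1}^*+\sqrt\eta\,\frac{y_i^*}{|y_i|}, \tag{3.7}$$

$$w^{(i+1)}=w^{(i)}+\sqrt{\rho_0}\,t_if_{i+1},\qquad v_i=-2t_i,\qquad d_i=h_iw^{(i+1)}+v_i.$$

None of these quantities depends on $\lambda_i$. The algorithm now sees $(h_i,d_i)$ and chooses its weight.

Finally set $w=w^{(N)}$. Coordinates added after step $i$ are orthogonal to $h_i^*$, so $d_i=h_iw+v_i$ for all $i<N$. The record therefore obeys (1.1) with this single vector $w$. Moreover $|h_i|^2=\rho$, and

$$e_i=\rho_0t_i+\frac{\sqrt\eta\,U_i}{|y_i|}=Gt_i.$$

**Step 2: no weight decreases $U_i$.** Write $s=s_{i+1}$ and $\ell=\lambda_i/s$. The two parts of $h_i^*$ lie in orthogonal invariant subspaces of $P_i$, so $p_i\ge\rho_0/s$.

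Apply Lemma 3.1 with $w^{(i+1)}$ in place of $w$. The error vector before the update is $z_i+\sqrt{\rho_0}\,t_if_{i+1}$, and $e_i+v_i=(2+\rho_0)t_i$. Hence

$$
\begin{aligned}
U_{i+1}-U_i&=t_i^2\left(s\rho_0+4\lambda_i-\frac{\lambda_i(2+\rho_0)^2}{1+\lambda_ip_i}\right)\\
&\ge st_i^2\left(\rho_0+4\ell-\frac{\ell(2+\rho_0)^2}{1+\ell\rho_0}\right)
=st_i^2\,\frac{\rho_0(2\ell-1)^2}{1+\ell\rho_0}\ \ge0.
\end{aligned} \tag{3.8}
$$

**Step 3: the total size of the steps.** Let $Q=\sum_{i<N}t_i^2$. The error energy of the record is $G^2Q$, and its disturbance energy is $1+GQ$. The direction $f_{n-1}$ has not been used, and $V_N=U_N$. Lemma 3.2 therefore gives

$$\eta GQ+\frac\rho4U_N\le g.$$

It follows that

$$\sum_{i<N}t_i^2\le\frac1\eta,\qquad 1\le U_0\le U_1\le\dots\le U_N\le\sigma. \tag{3.9}$$

**Step 4: no step is too small.** By (3.7), it suffices to bound $|y_i|$ from above. Using (3.2) and $\sqrt\eta/|y_i|=4t_i/U_i$, we find

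$$y_{i+1}=\left(1+\frac{8\lambda_it_i^2}{U_i}\right)y_i+\sqrt{\rho_0}\,(s+2\lambda_i)t_if_{i+1}. \tag{3.10}$$

The two terms are orthogonal. Also $|y_i|^2\ge U_i\ge1$, since $S_i\ge I$. There are two cases.

If $\lambda_i\le s$, then (3.10) and $s\le\sigma$ give

$$\frac{|y_{i+1}|^2}{|y_i|^2}\le(1+8\sigma t_i^2)^2+9\rho\sigma^2t_i^2\le\exp(C_1t_i^2),$$

where $C_1=16\sigma+9\rho\sigma^2$.

If $\lambda_i>s$, then $(2\ell-1)^2\ge\ell^2$ and $1+\ell\rho_0\le\ell(1+\rho_0)$. Since $\rho_0\ge\rho/2$, (3.8) gives

$$\lambda_it_i^2\le(1+2/\rho)(U_{i+1}-U_i).$$

Moreover $t_i/|y_i|\le4t_i^2/\sqrt\eta$. The triangle inequality in (3.10), together with $\eta\le1$, now yields

$$\frac{|y_{i+1}|^2}{|y_i|^2}\le\left(1+\frac{(8+12\sqrt\rho)\lambda_it_i^2}{\sqrt\eta}\right)^2\le\exp\left(\frac{C_2(U_{i+1}-U_i)}{\sqrt\eta}\right),$$

where $C_2=(16+24\sqrt\rho)(1+2/\rho)$.

Multiply these estimates, and use (3.9) and $|y_0|=s_0\le\sigma$. With $C_3=C_1+\sigma C_2$, we obtain for all $i<N$

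$$|y_i|^2\le\sigma^2\exp(C_3/\eta),\qquad\text{and hence}\qquad t_i^2\ge\frac\eta{16\sigma^2}\exp(-C_3/\eta).$$

**Step 5: conclusion.** Comparing the last inequality with (3.9) gives

$$n\le2+\frac{16\sigma^2}{\eta^2}\exp(C_3/\eta)\le\exp(C_4/\eta),$$

where $C_4$ depends only on $\rho$.

For all sufficiently large $n$, the value $\eta=2C_4/\log n$ is admissible, and the inequality would then read $n\le\sqrt n$. No algorithm can therefore have level $4+\rho-2\eta$, which means that

$$\Gamma_n(\rho)^2\ge4+\rho-\frac{4C_4}{\log n}.$$

Enlarging the constant covers the finitely many remaining $n\ge2$. ∎

## 4 Example

We first show how weights that are optimal for one parameter can fail for two. Let $\mu=1$ and $\rho<1$, and take

$$P_0=I,\qquad\lambda_i=(1-\rho)^{-(i+1)}.$$

This is exponential forgetting with factor $1-\rho$. For scalar inputs $h_i=\pm\sqrt\rho$ we have $S_i=(1-\rho)^{-i}$, and the gain in (1.3) equals $h_i$. The algorithm is then LMS with learning rate 1, and its H^∞ norm is 1.

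Now use the same weights with $n=2$. Take $w=0$ and $h_i=[\,\sqrt\rho\ \ 0\,]$ for $i<N$, and let the only disturbance be $v_{N-1}=1$. The parameter error has magnitude only $\sqrt\rho$, but $V_N=\rho(1-\rho)^{-N}$. By Lemma 3.2, any level $g$ must satisfy

$$g\ge\frac{\rho^2}{4}(1-\rho)^{-N}\qquad\text{for all }N.$$

The worst-case norm is therefore infinite. This is the familiar covariance wind-up of exponential forgetting. Theorem 2.2 shows that, however the weights are adapted to avoid it, the worst-case norm remains at least 2.

Table 4.1 evaluates the bounds at the values of $\mu$ used in the example of [1].

| $\mu$ | Upper bound of [1], $1+\sqrt{1+\mu}$ | Best dimension-free bound, $\sqrt{4+\mu}$ | Best bound for $n=1$, $\max(1,\sqrt\mu)$ |
|---|---|---|---|
| 0.9 | 2.38 | 2.21 | 1.00 |
| 2 | 2.73 | 2.45 | 1.41 |
| 5 | 3.45 | 3.00 | 2.24 |
| 10 | 4.32 | 3.74 | 3.16 |

Table 4.1: H^∞ guarantees for $\bar h=1$. The last two columns are optima over weighted RLS algorithms. For $\mu=0.9$, Theorem 2.2 also gives the exact values $\Gamma_2=\Gamma_3=2$.

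## References

[1] B. Hassibi and T. Kailath. H^∞ Bounds for the Recursive-Least-Squares Algorithm. *Proc. IEEE Conf. on Dec. and Contr.*, Lake Buena Vista, FL, 1994.

[2] B. Hassibi, A.H. Sayed and T. Kailath. H^∞ Optimality of the LMS Algorithm. *IEEE Trans. on Signal Processing*, 44, 1996.

[3] B. Hassibi and T. Kailath. H^∞ Bounds for Least-Squares Estimators. *IEEE Trans. on Automatic Control*, 46, 2001.

[4] M. Rupp and A.H. Sayed. Robustness of Gauss–Newton Recursive Methods: A Deterministic Feedback Analysis. *Signal Processing*, 50, 1996.

[5] P. Bolzern, P. Colaneri, G. De Nicolao and U. Shaked. Guaranteed H^∞ Robustness Bounds for Wiener Filtering and Prediction. *Int. J. of Robust and Nonlinear Control*, 12, 2002.

[6] K. Crammer, A. Kulesza and M. Dredze. New H^∞ Bounds for the Recursive Least Squares Algorithm Exploiting Input Structure. *Proc. IEEE ICASSP*, 2012.

[7] E. Moroshko and K. Crammer. Weighted Last-Step Min-Max Algorithm with Improved Sub-Logarithmic Regret. arXiv:1301.6058, 2013.

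[8] S. Yasini and K. Pelckmans. Worst-case Prediction Performance Analysis of the Kalman Filter. arXiv:1611.02050, 2016.

[9] T.R. Fortescue, L.S. Kershenbaum and B.E. Ydstie. Implementation of Self-Tuning Regulators with Variable Forgetting Factors. *Automatica*, 17, 1981.

[10] S. Dasgupta and Y.-F. Huang. Asymptotically Convergent Modified Recursive Least-Squares with Data-Dependent Updating and Forgetting Factor for Systems with Bounded Noise. *IEEE Trans. on Information Theory*, 33, 1987.

[11] L. Guo. Self-Convergence of Weighted Least-Squares with Applications to Stochastic Adaptive Control. *IEEE Trans. on Automatic Control*, 41, 1996.

[12] G.C. Goodwin and K.S. Sin. *Adaptive Filtering Prediction and Control.* Prentice-Hall, 1984.

[13] F. Zhdanov and V. Vovk. Competing with Gaussian Linear Experts. arXiv:0910.4683, 2009.

[14] A. Goel, A.L. Bruce and D.S. Bernstein. Recursive Least Squares with Variable-Direction Forgetting: Compensating for the Loss of Persistency. arXiv:2003.03523, 2020.

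[15] L. Ljung. On Positive Real Transfer Functions and the Convergence of Some Recursive Schemes. *IEEE Trans. on Automatic Control*, 22, 1977.
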